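# Iteration Complexity of Policy Gradient over Input-Output Histories: Exponential Lower Bounds on Well-Conditioned Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

Sadamoto and Hirai showed that, for noise-free plants, the policy gradient method (PGM) over a length-$L$ input-output history converges linearly once the history determines the state. This paper shows how slow that convergence can be. We consider stable SISO plants of order $n\le L$, initialized by white noise, with gain at most $2$, Hankel singular values in $[1/2,2]$, and free motions that halve within $\tau\ge L$ steps. With state feedback, polynomially many iterations in $\tau$ suffice. With history feedback, for even $n\ge4$ and $L\le\tau/64$, the worst-case number of iterations to reach accuracy $1/(14\tau)$ is $(\Theta(\tau/L))^{2n}$, up to polynomial factors in $\tau$. Here the PGM starts at zero and uses the best constant step size that gives sufficient decrease. When $n$ and $\tau/L$ exceed a constant, there is a plant for which every gain within 7% of optimal has norm at least $e^{\Omega(n)}/\mathrm{poly}(\tau)$. Finally, when all Hankel singular values equal one, the best exponent of a power-law rate with a polynomial constant is $1-n/L$. The lower bound in this last result is global, and the matching upper bound is proved for near-optimal initial gains.

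## 1. Introduction

The PGM converges linearly for the state-feedback linear quadratic regulator (LQR) because the cost satisfies a Polyak–Łojasiewicz (PL) inequality [2]. Sadamoto and Hirai [1] extended this to noise-free output feedback by letting the gain act on an input-output history (IOH); see also [3]. Their only condition on the history length $L$ is a rank condition, which holds whenever $L$ is at least the plant order $n$. Later work on noisy plants gives convergence to approximate stationary points [4] and convergence up to a truncation error on a restricted class of history gains [5]. Full-order state-space controllers are also known to have no spurious local minima [6].

The rate in [1] depends on the least positive eigenvalue $\mu$ of the covariance of the initial IOH. A small $\mu$ does not by itself imply slow progress, since a weakly excited direction might contribute almost nothing to the cost. It is therefore natural to ask whether a better analysis would give a polynomial iteration bound on well-conditioned plants.

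Known lower bounds do not answer this question. Those in [7, 8] concern statistical error in noisy systems. The exponential example in [7] has an exponentially large Riccati solution, and the partially observed example there has vanishing Markov parameters. The exponential iteration bound in [9] concerns softmax policies in finite Markov decision processes. We know of no exponential iteration lower bound for the exact PGM over IOH gains.

Our contributions concern the well-conditioned SISO plants of Section 2, with settling time $\tau$ and white-noise initialization.

- We determine the worst-case complexity of the constant-step PGM, started at zero under a sufficient-decrease condition. For even $n\ge4$ and $n\le L\le\tau/64$, reaching accuracy $1/(14\tau)$ takes between $(\tau/64L)^{2n}$ and $(33\tau/L)^{2n}$ iterations, up to polynomial factors in $\tau$. State feedback needs only polynomially many.

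- We show that the obstruction remains at constant relative accuracy when $n$ and $\tau/L$ are large enough. The bound is on the norm of every good gain, so it also constrains the model-free algorithm of [1]. On the same plant, exponentially small measurement noise puts this accuracy out of reach of every causal controller.

- For plants whose Hankel singular values all equal one, we identify the convergence exponent as $1-n/L$, the redundant fraction of the history. It is attained from near-optimal initial gains, and any larger exponent requires an exponentially large constant.

Several ingredients are classical. The ill-conditioning of finite windows of narrow-band sequences goes back at least to [10]. Our main example uses Laguerre filters and the invariance of Hankel singular values under all-pass substitution [11]. Section 5 uses determinant and outer-function arguments from Szegő's prediction theory [12]. A related volume argument for short recurrences appears in [13].

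*Organization:* Section 2 states the problem. Section 3 gives the upper bound, and Section 4 the exponential lower bounds. Section 5 treats equal Hankel singular values. Section 6 concludes.

*Notation:* We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. The variable $z$ is the unit delay, so stable transfer functions are analytic on $|z|\le1$. For $g=\sum_jg_jz^j$, let $\|g\|_{[t]}^2:=\sum_{j\le t}g_j^2$. The mean over the unit circle is $\int$, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the usual norms there. For a random signal on $t\ge L$, let $\|w\|^2:=\mathbb E\sum_{t\ge L}w(t)^2$. Transfer functions act on such signals from zero initial conditions. The matrix $\mathcal O_L$ has rows $C,CA,\dots,CA^{L-1}$.

## 2. Problem Setup

Consider the SISO plant
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x\in\mathbb R^n,$$
with transfer function $G(z)=zC(I-zA)^{-1}B$ and observability Gramian $W$.

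**Assumption 1.** For an integer $\tau\ge n$,
$$AA^\top+BB^\top=I,\qquad \|A^\tau\|\le\tfrac12,\qquad \|G\|_\infty\le2,\qquad W\succeq\tfrac14I.$$

We denote this class by $\mathscr C(n,\tau)$. The first condition selects coordinates in which the reachability Gramian is $I$. The Hankel norm is at most $\|G\|_\infty$, so $W\preceq4I$ and all Hankel singular values lie in $[1/2,2]$.

### 2.1 Preliminaries

Let $v(t)\in\mathbb R^{2L}$ stack the last $L$ inputs and outputs. A row vector $K$ acts on it by
$$Kv(t)=\sum_{j=1}^L\big(K^u_ju(t-j)+K^y_jy(t-j)\big).$$
The loop transfer function and the sensitivity are
$$H_K:=\sum_{j=1}^L(K_j^u+K_j^yG)z^j,\qquad S_K:=(1-H_K)^{-1}.$$
If $L\ge n$, there is a matrix $\Gamma$ with $x(t)=\Gamma v(t)$ for all $t\ge L$ [1, Lemma 1]. Hence $K^\star:=K^\star_{\rm SF}\Gamma$ reproduces the LQR law $u=K^\star_{\rm SF}x$.

### 2.2 Formulation and Overview

**Problem 1.** Let $n\le L\le\tau$ and $Q\in(0,1]$, and take a plant in $\mathscr C(n,\tau)$. Let the entries of $x(0)$ and the probing inputs $u(0),\dots,u(L-1)$ be independent standard Gaussians. With $u(t)=Kv(t)$ for $t\ge L$, minimize
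$$J(K):=\mathbb E\sum_{t\ge L}\big(Qy(t)^2+u(t)^2\big).$$

This is the problem of [1], with the initialization used in its experiments. By Assumption 1, it is equivalent to driving the plant by white noise from $t=-\infty$ to $t=L-1$. In particular, $x(L)$ is standard Gaussian.

Define $\Phi:=\mathbb E[v(L)v(L)^\top]$, and let $\mu$ be its least positive eigenvalue. Set
$$\|\Delta\|_\Phi^2:=\Delta\Phi\Delta^\top,\qquad \mathcal E(K):=J(K)-J(K^\star),\qquad \mathbb K:=\{K\mid J(K)\le4\tau\}.$$
Since $J(0)=Q\operatorname{tr}W\le4n$, we have $0\in\mathbb K$.

The PGM is $K_{i+1}=K_i-\alpha\nabla J(K_i)$. We call $\alpha>0$ *admissible* from $K_0$ if
$$J(K_{i+1})\le J(K_i)-\tfrac\alpha2\|\nabla J(K_i)\|^2\quad\text{for all }i. \tag{1}$$
Other constant step sizes are treated in Section 4.4. Summing (1) and using the Cauchy–Schwarz inequality gives
$$\|K_j-K_i\|^2\le2\alpha(j-i)\,\mathcal E(K_i),\qquad j\ge i. \tag{2}$$
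Our approach is to show that every accurate gain is large, and then to apply (2).

## 3. Upper Bound on the Number of Iterations

**Lemma 1.** Consider Problem 1. For all $K$ and $\Delta$,
$$\|K-K^\star\|_\Phi^2\le\mathcal E(K),\qquad \|\Delta\|_\Phi=\|H_\Delta\|_2\le\sqrt5\|\Delta\|. \tag{3}$$
Moreover, $J$ is smooth on the open set where it is finite. For $K\in\mathbb K$,
$$\|S_K\|_\infty\lesssim\tau^3,\qquad |\nabla J(K)\Delta^\top|\lesssim\tau^{9/2}\|\Delta\|_\Phi,\qquad |\Delta\nabla^2J(K)\Delta^\top|\lesssim\tau^8\|\Delta\|_\Phi^2. \tag{4}$$

*Proof.* See Appendix A.

**Proposition 1.** Consider Problem 1. There is an absolute constant $c_0>0$ such that every $\alpha\le c_0\tau^{-8}$ is admissible from every $K_0\in\mathbb K$, and then
$$\mathcal E(K_{i+1})\le\Big(1-\frac{\alpha\mu}{61\tau^2}\Big)\mathcal E(K_i). \tag{5}$$
The same holds for the PGM over state-feedback gains, with $\mu$ replaced by $1$. Furthermore,
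$$\mu^{-1}\lesssim\tau(33\tau/L)^{2n}, \tag{6}$$
and $\mu\gtrsim1$ if $\|A^L\|\le1/8$.

*Proof.* See Appendix B.

The step size here does not depend on $\mu$, and the iteration count is linear in $\mu^{-1}$. In [1], the smoothness bound contains $\mu^{-2}$, and bounding the PL constant in terms of $\mu$ contributes another $\mu^{-2}$. Proposition 1 also shows that a history covering a few settling times gives polynomial complexity. We next show that shorter histories need not.

## 4. Exponential Lower Bounds

### 4.1 Construction of the Plant

Throughout this section, $Q=1$, $n=2k+2\ge4$ and $n\le L\le\tau/64$. Define
$$\vartheta:=\frac{16n}{\tau}\le\frac14,\qquad a:=\sqrt{1-\vartheta},\qquad b(z):=\frac{z-a}{1-az},\qquad U(z):=z\,b(z)^k.$$
Realize $b$, with input $w$ and state $\xi$, by the update $\xi^+=a\xi+\sqrt\vartheta\,w$ and the output $\sqrt\vartheta\,\xi-aw$. A *chain* is a unit delay followed by $k$ such sections, so it realizes $U$.

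For $\beta\in(0,1]$, the plant $\Sigma_\beta$ consists of two chains in series. The first has state $x_1$, input $u$ and output $s_1$. The second has state $x_2$, input $s_1$ and output $s_2$. The measured output is
$$y=s_2+\beta s_1,\qquad\text{so that}\qquad G=U^2+\beta U.$$
The plant does not depend on $L$.

**Lemma 2.** The plant $\Sigma_\beta$ belongs to $\mathscr C(n,\tau)$, and
$$W=\begin{bmatrix}1+\beta^2&\beta\\ \beta&1\end{bmatrix}\otimes I_{k+1}.$$
Let $\kappa\in[\beta/3,1)$ solve $\kappa+1/\kappa=\beta+2/\beta$, and let $r:=\beta/\kappa$. Every square-summable input satisfies
$$\sum_{t\ge L}(y^2+u^2)=x(L)^\top Wx(L)-r\kappa^2\|x_1(L)\|^2+r\sum_{t\ge L}(u+\kappa s_1)^2. \tag{7}$$
Hence the optimal law is $u=-\kappa s_1$, and $\mathcal E(0)=r\kappa^2(k+1)$. Moreover, $\|\nabla J(0)\|\ge2\beta^2ka$.

*Proof.* See Appendix C.

For $\beta=1$, the Hankel singular values are $(\sqrt5\pm1)/2$ for every $n$ and $\tau$. Also $\kappa=(3-\sqrt5)/2$ and $\mathcal E(0)=\kappa^2J(K^\star)$, so the zero gain is about 14.6% above optimal. The difficulty is that $s_1$ must be separated from its echo $s_2$ using a short window.

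### 4.2 Worst-Case Complexity

**Lemma 3.** For $\Sigma_\beta$, every gain with $\mathcal E(K)\le\kappa^2/(2\tau)$ satisfies
$$\|K\|\gtrsim\kappa\,\tau^{-3}\Big(\frac{\tau}{64L}\Big)^n.$$

*Proof.* See Appendix D.

For a given plant, take the least $i$ for which some admissible step size gives $\mathcal E(K_i)\le1/(14\tau)$ from $K_0=0$. Let $N(n,L,\tau)$ be the supremum of this number over $\mathscr C(n,\tau)$.

**Theorem 1.** Let $Q=1$, let $n\ge4$ be even, and let $n\le L\le\tau/64$. Then
$$\tau^{-7}\Big(\frac{\tau}{64L}\Big)^{2n}\ \lesssim\ N(n,L,\tau)\ \lesssim\ \tau^{12}\Big(\frac{33\tau}{L}\Big)^{2n}.$$
The lower bound holds for the single plant $\Sigma_1$ and all these $L$. With state feedback, $O(\tau^{10}\log\tau)$ iterations suffice for every plant in the class.

*Proof.* The upper bounds follow from Proposition 1 with $\alpha=c_0\tau^{-8}$.

For $\Sigma_1$, Lemma 2 gives $\|\nabla J(0)\|^2\ge3k^2$. Thus (1) at $i=0$ forces $\alpha\le2\kappa(k+1)/(3k^2)<1$, and (2) gives $\|K_i\|^2\le2i\,\mathcal E(0)\le i\tau$. Since $1/14<\kappa^2/2$, Lemma 3 gives the lower bound. ∎

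For example, $L=n$ and $\tau=n^2$ require $n^{(2-o(1))n}$ iterations. By (6), this is at least $\mu^{-1+o(1)}$. The linear dependence on $\mu^{-1}$ in Proposition 1 therefore cannot be reduced to a smaller power, even if polynomial factors in $\tau$ and in the inverse accuracy are allowed.

### 4.3 Constant Relative Accuracy

Theorem 1 asks for an error of order $1/\tau$. The next result shows that a fixed share of the initial error is also exponentially hard to remove.

**Theorem 2.** For every $\eta\in(0,1)$ there is $c=c(\eta)\in(0,1/64]$ with the following property. Consider $\Sigma_\beta$ with even $n\ge1/c$ and $n\le L\le c\tau$, and define
$$\bar{\mathcal E}:=\frac{1-\eta}{1+\beta^2}\,\mathcal E(0).$$

**i)** Every gain with $\mathcal E(K)\le\bar{\mathcal E}$ satisfies $\|K\|\ge c\beta\tau^{-6}e^{cn}$.

**ii)** Suppose the measurements of $y$ are corrupted by independent Gaussian noise of standard deviation $\sigma\ge\tau^2e^{-cn}/c$, while the cost uses the true $y$. Then every controller that is a measurable function of all earlier inputs and measurements has cost at least $J(K^\star)+\bar{\mathcal E}$.

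*Proof.* See Appendix E.

Take $\beta=1$ and $\eta=0.04$. Then $\bar{\mathcal E}=0.48\kappa^2J(K^\star)>0.07J(K^\star)$. As in Theorem 1, the PGM from zero with an admissible step size needs $\gtrsim\tau^{-13}e^{2cn}$ iterations to come within 7% of optimal. Given any $L\ge n$, we may choose $\tau=\lceil L/c\rceil$. Hence no history length that is a polynomial function of the plant order gives polynomial complexity, even on plants that settle in $O(L)$ steps.

**Remark 1.** The constant $c(\eta)$ from our proof is very small, so Theorem 2 is an asymptotic statement.

### 4.4 Other Step Sizes and the Model-Free PGM

The model-free algorithm of [1] replaces $\nabla J(K_i)$ by
$$\frac{2L}{s\delta}\sum_{j=1}^{s}\hat J_{i,j}D_{i,j}.$$
Here the $D_{i,j}$ are random unit vectors, and $\hat J_{i,j}$ is the cost of a finite rollout with gain $K_i+\delta D_{i,j}$ from a fresh initial history.

**Corollary 1.** Consider $\Sigma_1$ and $K_0=0$. Fix the accuracy of Lemma 3 or of Theorem 2 i), under the corresponding hypotheses, and let $M$ be the resulting lower bound on $\|K\|$.

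**i)** For any constant $\alpha>0$, if $K_0,\dots,K_i\in\mathbb K$ and $K_i$ has this accuracy, then $i\gtrsim M/\tau^5$.

**ii)** For any $s$ and any rollout length, the probability that the model-free algorithm reaches this accuracy within $i$ iterations, with all exploration gains in $\mathbb K$, is at most $8L\tau i\alpha/(\delta M)$.

*Proof.* On $\mathbb K$ we have $\|K\|_\Phi^2=\mathbb E\,u(L)^2\le4\tau$. Hence (4) gives
$$\alpha\|\nabla J(K_j)\|^2=|\nabla J(K_j)(K_{j+1}-K_j)^\top|\lesssim\tau^5.$$
At $j=0$ this yields $\alpha\lesssim\tau^5$. Every step therefore has length $\lesssim\tau^5$, which proves i).

A rollout with a gain in $\mathbb K$ has conditional mean cost at most $4\tau$. Such rollouts contribute at most $8L\tau i\alpha/\delta$ to the expected path length. Markov's inequality proves ii). ∎

## 5. Convergence Exponent for Equal Hankel Singular Values

Suppose now that $W=I$. The rows of $[A\ \ B]$ are orthonormal, so one more row $[\tilde C\ \ D]$ completes them to an orthogonal matrix. Since $\tilde C^\top\tilde C=I-A^\top A=C^\top C$, we may take $\tilde C=C$. The cofactor formula gives $|D|=|\det A|$.

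**Lemma 4.** If $W=I$, the optimal law is $u=\kappa y$ for a scalar $\kappa$ with $Q|\det A|/4\le|\kappa|\le Q$. Moreover, $\mathcal E(0)\le Q^2n$ and $\|S_{K^\star}\|_\infty\le\sqrt2$.

*Proof.* By the intermediate value theorem, some $p\in(0,Q]$ satisfies $(Q-p)r=p^2D^2$, where $r:=1+p(1-D^2)\in[1,2]$. Put $\kappa:=pD/r$. Orthogonality gives $\|x^+\|^2-\|x\|^2=u^2-(y+Du)^2$, and hence
$$Qy^2+u^2+p(\|x^+\|^2-\|x\|^2)=r(u-\kappa y)^2.$$
Summing over time proves optimality and gives $\mathcal E(0)=(Q-p)n$. Since $Q-p\le p^2\le p$, the bounds on $\kappa$ and $\mathcal E(0)$ follow. From a zero initial state, the same identity gives $r|1-\kappa G|^2=1+Q|G|^2$ on the circle. This bounds $S_{K^\star}=(1-\kappa G)^{-1}$. ∎

The controller thus only has to predict $y$ one step ahead. Exact prediction uses a monic polynomial that annihilates $A$. The cost of approximate prediction is measured by
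$$\mathcal N_\lambda(f):=\|Cf(A)\|^2+\lambda\|f\|_2^2.$$
Write $\gamma_0:=1-n/L$.

**Lemma 5.** Let $n\le L$.

**i)** For every plant in $\mathscr C(n,\tau)$ with $W=I$ and every $\lambda\in(0,1]$, some real monic $f$ of degree $L$ has $\mathcal N_\lambda(f)\le2\lambda^{\gamma_0}$.

**ii)** Let $4/L\le\eta\le1$. There is a plant in $\mathscr C(n,2L)$ with $W=I$ and $|\det A|\ge1/2$ such that every monic $f$ of degree $L$ satisfies
$$\mathcal N_\lambda(f)\ge\tfrac16\lambda^{\gamma_0+\eta}\qquad\text{for }\ 2^{-\eta^2L/100}\le\lambda\le1.$$

*Proof.* See Appendix F.

**Theorem 3.** Consider Problem 1 with $W=I$.

**i)** There is an absolute constant $c_1>0$ such that, if $\mathcal E(K_0)\le c_1\tau^{-3}$ and $\alpha$ is admissible, then
$$\mathcal E(K_i)\lesssim(\tau^2+\alpha^{-1})(Q^2+\|K_0\|^2)\,i^{-\gamma_0},\qquad i\ge1.$$
In particular, this applies to $K_0=0$ when $Q^2\le c_1\tau^{-4}$.

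**ii)** Let $4/L\le\eta\le n/(2L)$, and take the plant of Lemma 5 ii). Let $Q\in(0,1]$, let $K_0$ have finite cost, and let $\alpha\le1$ be admissible. If $\mathcal E(K_i)\le\Lambda(i+1)^{-\gamma_0-2\eta}$ for all $i\ge0$, then
$$L^2\Lambda+Q^2+\|K_0\|^2\gtrsim Q^2\,2^{\eta^3L/100}.$$

*Proof.* See Appendix G.

At $L=n$, where the rank condition of [1] already holds, no fixed power of $1/i$ can be guaranteed with a polynomial constant. At $L=2n$ the exponent is $1/2$, and it approaches $1$ as $L/n$ grows.

**Remark 2.** Theorem 3 i) fails if the Hankel singular values are only within $\tau^{-3}$ of one. Take $\Sigma_\beta$ with $\beta=\tau^{-3}$, $L=2n$ and $\tau=n^2$. For large $n$, the gain $K_0=0$ meets the initial-error condition. Yet with $\alpha=c_0\tau^{-8}$, Lemma 3 and (2) show that accuracy $\tau^{-7}/18$ takes $n^{(2-o(1))n}$ iterations.

## 6. Conclusion

The rank condition of [1] gives linear convergence, but it does not give polynomial complexity, even when both Gramians are well conditioned. In the setting of Theorem 1, the worst-case complexity is $(\Theta(\tau/L))^{2n}$ up to polynomial factors. The history length must therefore be compared with the settling time, and the plant order alone is not a sufficient guide.

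Our iteration bounds concern constant-step Euclidean gradient methods with white-noise initialization. Preconditioned methods may be faster, but the gains they return remain subject to Lemma 3 and Theorem 2. We have not determined whether Theorem 3 i) extends to arbitrary stabilizing initial gains.

## References

[1] T. Sadamoto, T. Hirai, Policy gradient methods for designing dynamic output feedback controllers, arXiv:2210.09735.

[2] M. Fazel, R. Ge, S. Kakade, M. Mesbahi, Global convergence of policy gradient methods for the linear quadratic regulator, ICML, 2018.

[3] F. Zhao, X. Fu, K. You, Globally convergent policy gradient methods for linear quadratic control of partially observed systems, IFAC World Congress, 2023.

[4] T. Sadamoto, T. Tanaka, Policy gradient method for LQG control via input-output-history representation: Convergence to $O(\epsilon)$-stationary points, arXiv:2510.19141.

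[5] K. Fallah, L. F. Toso, J. Anderson, On the gradient domination of the LQG problem, arXiv:2507.09026.

[6] Y. Zheng, Y. Tang, No spurious local minima in full-order linear quadratic Gaussian control, arXiv:2609.32875.

[7] I. Ziemann, A. Tsiamis, H. Sandberg, N. Matni, How are policy gradient methods affected by the limits of control?, arXiv:2206.06863.

[8] B. D. Lee, A. Tsiamis, N. Matni, M. Morari, J. Lygeros, The fragility of learning LQG controllers, arXiv:2604.24442.

[9] G. Li, Y. Wei, Y. Chi, Y. Chen, Softmax policy gradient methods can take exponential time to converge, Math. Program., 2023.

[10] D. Slepian, Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case, Bell Syst. Tech. J. 57, 1978.

[11] C. T. Mullis, R. A. Roberts, Roundoff noise in digital filters: Frequency transformations and invariants, IEEE Trans. Acoust. Speech Signal Process. 24, 1976.

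[12] U. Grenander, G. Szegő, Toeplitz Forms and Their Applications, University of California Press, 1958.

[13] U. Ghai, H. Lee, K. Singh, C. Zhang, Y. Zhang, No-regret prediction in marginally stable systems, arXiv:2002.02064.

[14] H. L. Montgomery, Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis, AMS, 1994, Chapter 1.

## Appendix A. Proof of Lemma 1

**Open-loop estimates.** Write $H_\Delta=\sum_{j\ge1}h_jz^j$. The white-noise description of the initial history gives $\|\Delta\|_\Phi=\|H_\Delta\|_2$. This is at most $\|\Delta^u\|+2\|\Delta^y\|\le\sqrt5\|\Delta\|$.

With $C_\Delta:=\sum_j\Delta^y_jCA^{L-j}$, we have $h_{L+1+j}=C_\Delta A^jB$ for $j\ge0$. Since the reachability Gramian is $I$,
$$\sum_{j>L+t}h_j^2=\|C_\Delta A^t\|^2,\qquad t\ge0. \tag{8}$$
Using $L\le\tau$ and $\|A\|\le1$, we get $\sum_{j>l\tau}h_j^2\le4^{1-l}\|\Delta\|_\Phi^2$ for all $l\ge0$.

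Let $\phi_\Delta$ be the signal $\Delta v$ when $u(t)=0$ for $t\ge L$. Then $\mathbb E\,\phi_\Delta(L+t)^2=\sum_{j>t}h_j^2$. Summing over blocks of length $\tau$, with the Cauchy–Schwarz inequality for the first two bounds, gives
$$\|H_\Delta\|_\infty\le4\sqrt\tau\|\Delta\|_\Phi,\qquad \sum_jj|h_j|\le8\tau^{3/2}\|\Delta\|_\Phi,\qquad \|\phi_\Delta\|\le3\sqrt\tau\|\Delta\|_\Phi. \tag{9}$$

**Closed loop.** Under any input, $\Delta v=\phi_\Delta+H_\Delta u$. The closed-loop input is therefore $u_K=S_K\phi_K$. For $K\in\mathbb K$ we have $\|u_K\|\le2\sqrt\tau$, so the closed-loop history $v_K$ satisfies
$$\|\Delta v_K\|\le11\tau\|\Delta\|_\Phi. \tag{10}$$

The cost is a quadratic functional of the input, with quadratic part
$$\|w\|_Q^2:=\|w\|^2+Q\|Gw\|^2\in[\|w\|^2,5\|w\|^2].$$
It is minimized by $u^\star:=u_{K^\star}$. Thus $\mathcal E(K)=\|u_K-u^\star\|_Q^2$. Keeping only the input at $t=L$ proves the first part of (3).

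**Sensitivity.** The expected cost is the sum of the costs obtained by setting one coordinate of $(x(0),u(0),\dots,u(L-1))$ to one and the others to zero. The coordinate $u(L-1)$ produces the impulse response of $S_K$. Hence $\|S_K\|_2^2\le1+J(K)$. It follows that $J(K)<\infty$ exactly when $1-H_K$ has no zero in the closed disc. This set is open, and $J$ is smooth on it.

Let $K\in\mathbb K$ and $\varepsilon:=1/\|S_K\|_\infty\le1$. Since $\|K\|_\Phi^2=\mathbb E\,u(L)^2\le4\tau$, (9) gives $\|H_K'\|_\infty\le16\tau^2$. Integrating around a point of the circle where $|1-H_K|=\varepsilon$ yields
$$1+4\tau\ge\frac1\pi\int_0^\pi\frac{d\omega}{(\varepsilon+16\tau^2\omega)^2}=\frac1{\varepsilon(\varepsilon+16\pi\tau^2)}.$$
Thus $\|S_K\|_\infty\lesssim\tau^3$.

**Derivatives.** Differentiating $(1-H_K)u_K=\phi_K$ in the direction $\Delta$ gives $\dot u=S_K(\Delta v_K)$ and $\ddot u=2S_KH_\Delta\dot u$. Therefore
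$$\dot J=2\langle u_K-u^\star,\dot u\rangle_Q,\qquad \big|\ddot J-2\|\dot u\|_Q^2\big|\le16\sqrt{\tau\mathcal E(K)}\,\|S_K\|_\infty\|\Delta\|_\Phi\|\dot u\|_Q. \tag{11}$$
On $\mathbb K$, (10) gives $\|\dot u\|_Q\lesssim\tau^4\|\Delta\|_\Phi$. This proves (4). ∎

## Appendix B. Proof of Proposition 1

**Admissibility.** Let $q\lesssim\tau^8$ bound the Hessian on $\mathbb K$. Take $K\in\mathbb K$ with $g:=\nabla J(K)\ne0$. The cost is a supremum of continuous partial sums, so its sublevel sets are closed. Hence there is a largest $\alpha^*\in(0,1/q]$ such that $J(K-\alpha g)\le J(K)$ on $[0,\alpha^*]$. On this interval, Taylor's theorem gives $J(K-\alpha g)\le J(K)-\alpha\|g\|^2/2$. Continuity at $\alpha^*$ then forces $\alpha^*=1/q$.

**PL inequality.** We use the standard cost-difference identity [2], applied to the dynamics of $v$ on $\operatorname{im}\Phi$ as in [1]. For each $K$ of finite cost, there are a row $E$ with $E^\top\in\operatorname{im}\Phi$ and a scalar $r_K\ge1$ such that
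$$J(K')-J(K)=2\langle\Delta v_{K'},Ev_{K'}\rangle+r_K\|\Delta v_{K'}\|^2$$
for every $K'=K+\Delta$ of finite cost.

Taking $K'=K^\star$, completing the square and using (10) gives $\mathcal E(K)\le121\tau^2\|E\|_\Phi^2$. Differentiating in the direction $E$ gives
$$\nabla J(K)E^\top=2\|Ev_K\|^2\ge2\|E\|_\Phi^2\ge2\sqrt\mu\,\|E\|\,\|E\|_\Phi.$$
Thus $\|\nabla J(K)\|^2\ge4\mu\,\mathcal E(K)/(121\tau^2)$, and (5) follows from (1).

For state feedback, $\|K_{\rm SF}\Gamma\|_\Phi=\|K_{\rm SF}\|$. Both arguments therefore apply with $x$ in place of $v$ and $1$ in place of $\mu$.

**Bound on $\mu$.** Let $\mathcal H$ be the $L\times L$ Toeplitz matrix of $G$, so $\|\mathcal H\|\le2$. Then $\Phi=\mathcal P\mathcal P^\top$ with
$$\mathcal P=\begin{bmatrix}I&0\\ \mathcal H&I\end{bmatrix}\begin{bmatrix}I&0\\0&\mathcal O_L\end{bmatrix}.$$
Hence $\mu\ge\min\{1,\sigma_{\min}(\mathcal O_L)^2\}/9$. Whenever $\|A^t\|\le1/8$,
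$$\mathcal O_t^\top\mathcal O_t=W-(A^t)^\top WA^t\succeq\tfrac3{16}I. \tag{12}$$
This proves the last claim.

For (6), let $h:=\lfloor L/n\rfloor\ge L/(2n)$. Write any $t<3\tau$ as $j+hl$ with $0\le j<h$ and $l\le6n\tau/L$. Let $\zeta_1,\dots,\zeta_n$ be the eigenvalues of $A^h$. Newton interpolation and the Cayley–Hamilton theorem give
$$A^{hl}=\sum_{m=0}^{n-1}d_m\prod_{m'=1}^m(A^h-\zeta_{m'}I),\qquad |d_m|\le\binom lm,$$
where the $d_m$ are divided differences of $\zeta^l$.

As a polynomial in $A^h$, the $m$-th product has coefficients whose absolute values sum to at most $2^m$. Also $j+h(n-1)<L$. Therefore
$$|CA^tx|\le\sum_{m<n}2^m\binom lm\|\mathcal O_Lx\|\le(12e\tau/L)^n\|\mathcal O_Lx\|.$$
Summing the squares over $t<3\tau$ and using (12) proves (6). ∎

## Appendix C. Proof of Lemma 2

Each section maps (state, input) to (next state, output) orthogonally. The same is true of a chain and of the cascade $(x,u)\mapsto(x^+,s_2)$. Hence $AA^\top+BB^\top=I$.

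Over an infinite horizon, a chain maps (initial state, input sequence) isometrically to its output sequence. With $x_1,x_2$ taken at time $L$ and sums over $t\ge L$, this gives
$$\sum s_1^2=\|x_1\|^2+\sum u^2,\qquad \sum s_2^2=\|x_2\|^2+\sum s_1^2,\qquad \sum s_1s_2=x_1^\top x_2+\sum us_1.$$
Consequently,
$$\sum(y^2+u^2)=x^\top Wx+(2+\beta^2)\sum u^2+2\beta\sum us_1$$
with the stated $W$. Since $r\kappa=\beta$ and $r(1+\kappa^2)=2+\beta^2$, (7) follows. The law $u=-\kappa s_1$ is stabilizing because $\|\kappa U\|_\infty<1$.

The $2\times2$ factor of $W$ has determinant $1$ and trace at most $3$, so $W\succeq I/3$. Also $\|G\|_\infty\le1+\beta\le2$.

In a free motion from $x$, the input and output of every section have energy at most $\|x\|^2$. The state of a section equals $(\text{output}+a\cdot\text{input})/\sqrt\vartheta$, and the state of a delay equals its output. Since $A$ is a contraction,
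$$\tau\|A^\tau x\|^2\le\sum_{t\ge0}\|A^tx\|^2\le\frac{4n}\vartheta\|x\|^2=\frac\tau4\|x\|^2.$$
Thus $\Sigma_\beta\in\mathscr C(n,\tau)$.

Finally, differentiate (7) at $K=0$ in the unit direction $\Delta v(t)=y(t-1)$. Free and forced responses of a chain are orthogonal, so the derivative is $2\beta\,\mathbb E\sum_{t\ge L}s_1(t)y(t-1)$.

The term $t=L$ vanishes, because orthogonality makes $x_1(L)$ uncorrelated with $s_1(L-1)$ and with $s_2(L-1)$. For the other terms, let $A_U$ be the state matrix of a chain. The signal $s_1(\cdot+1)$ is the free response of a chain from $A_Ux_1$, while $y$ is a response of a chain from $x_2+\beta x_1$. These terms therefore sum to
$$\mathbb E[(A_Ux_1)^\top(x_2+\beta x_1)]=\beta\operatorname{tr}A_U=\beta ka.\qquad∎$$

## Appendix D. Proof of Lemma 3

The free responses of a chain from the unit states of its $k$ sections are the Laguerre functions
$$\ell_j(z):=\frac{\sqrt\vartheta}{1-az}\,b(z)^j,\qquad 0\le j<k.$$
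They are orthonormal by Appendix C. On the unit circle, define
$$P:=|\ell_0|^2\Big|\frac{1+b}2\Big|^{2k-2},\qquad m:=\int P,\qquad g:=UP.$$
By orthonormality, $m$ is the sum of the squares of $k$ binomial probabilities, so $m\ge1/k$. Since $|\ell_0|^2\le4/\vartheta$, we have $\|P\|_2^2\le4m/\vartheta$.

On the circle, $\bar\ell_0=z\ell_0/b$ and $\bar b=1/b$. Hence
$$g=z^2\ell_0^2\Big(\frac{1+b}2\Big)^{2k-2},$$
which is analytic in the closed disc and vanishes at $0$.

We first bound the initial coefficients of $g$. Note that $1+b=(1-a)(1+z)/(1-az)$ and $1-a\le\vartheta$. On the circle $|z|=1-n/(2L)$, both $|1+b|/2$ and $\sqrt\vartheta\,|\ell_0|$ are therefore at most $32L/\tau$. Also $|z|^{-L}\le2^n$ there. Parseval's identity gives
$$\|g\|_{[L]}\le\frac{2^n}\vartheta\Big(\frac{32L}\tau\Big)^{n-2}\le\frac{\tau^3}n\Big(\frac{64L}\tau\Big)^n. \tag{13}$$

Now test $H:=H_{K-K^\star}=H_K+\kappa U$ against $\varphi:=(1-\beta U)g$. For $j\ge1$,
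$$\int U\bar\varphi=m,\qquad \int z^j\bar\varphi=\varphi_j,\qquad \int z^jG\bar\varphi=\int z^j(g-\beta^2\bar g)=-\beta^2g_j.$$
Causality gives $\|\varphi\|_{[L]}\le2\|g\|_{[L]}$. With (3), we obtain
$$\kappa m\le\Big|\int H\bar\varphi\Big|+\sqrt5\|K\|\|g\|_{[L]}\le4\sqrt{m\,\mathcal E(K)/\vartheta}+\sqrt5\|K\|\|g\|_{[L]}.$$
Since $m\vartheta\ge32/\tau$, the hypothesis makes the first term on the right at most $\kappa m/2$. The claim follows from (13) and $m\ge1/k$. ∎

## Appendix E. Proof of Theorem 2

Let $\epsilon:=\eta/20$ and $T:=\lceil\epsilon^2k/\vartheta\rceil$. Note that $k/\vartheta\ge\tau/64$. For small enough $c$, we therefore have $\epsilon k\ge1$ and $L\le T\le2\epsilon^2k/\vartheta$. For each $t\ge T$, we construct an initial state that affects $s_1(t)$ but is almost invisible in $y$ up to time $t$.

**Test states.** Let $\ell_{j,t}$ be the $t$-th coefficient of $\ell_j$. For $0\le j<k$, let $\omega_j$ be the probability that a $\mathrm{Binomial}(k,1-\epsilon)$ variable exceeds $j$. Let $\xi_t$ be the state of a chain whose free response is
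$$F_t:=\sum_{j<k}\omega_j\ell_{j,t}\ell_j.$$
The $t$-th coefficient of $F_t$ is $m_t:=\sum_j\omega_j\ell_{j,t}^2$, and $\|\xi_t\|^2\le m_t$.

From $x(0)=x^{(t)}:=(\xi_t,-\beta\xi_t)$ with zero input, we get $s_1=F_t$ and $y=UF_t$. Put $\delta_t:=\|UF_t\|_{[t]}$. We claim that
$$\sum_{t\ge T}m_t\ge\Big(1-\frac\eta2\Big)(k+1),\qquad \sum_{t\ge T}\delta_t\lesssim\epsilon^{-6}\tau^2e^{-\epsilon^5k/640}. \tag{14}$$

**First bound in (14).** We have $\sum_{t\ge0}m_t=\sum_j\omega_j=(1-\epsilon)k$. Take $|z|^2=1-1/T$ and $\arg z=\pi\theta$ with $|\theta|\le1$. Bessel's inequality and $|1-az|\ge|\sin(\pi\theta/2)|\ge|\theta|$ give
$$\sum_j|\ell_j(z)|^2\le\min\{T,k\vartheta/\theta^2\}.$$
Since $|z|^{2t}\ge1/e$ for $t<T$, Parseval's identity yields
$$\sum_{t<T}m_t\le2e\sqrt{k\vartheta T}\le8\epsilon k.$$
The bound follows because $(1-9\epsilon)k\ge(1-10\epsilon)(k+1)$.

**Second bound in (14).** The identities
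$$\sum_j\omega_j\zeta^j=\frac{1-(\epsilon+(1-\epsilon)\zeta)^k}{1-\zeta},\qquad 1-b(z)b(w)=\frac{\vartheta(1-zw)}{(1-az)(1-aw)}$$
give, for $|z|,|w|<1/a$,
$$\sum_{t\ge0}F_t(z)w^t=\frac{1-\big(\epsilon+(1-\epsilon)b(z)b(w)\big)^k}{1-zw}. \tag{15}$$

Set $\chi:=\epsilon^3/160$, and take $|z|^2=1-\chi\vartheta$ and $|w|^{-2}=1-2\chi\vartheta$. Define
$$p:=b(z),\qquad q:=b(1/w)=1/b(w),\qquad X:=|1+ap|,\qquad Y:=|1+aq|.$$
Then $X,Y\le2$ and $|X-Y|\le|p-q|$. From $1+ab(z)=\vartheta/(1-az)$ we get
$$|p|^2=1-\chi X^2,\qquad |q|^2=1-2\chi Y^2.$$
Also,
$$|\epsilon q+(1-\epsilon)p|^2=\epsilon|q|^2+(1-\epsilon)|p|^2-\epsilon(1-\epsilon)|p-q|^2.$$
We use $\log(1-\zeta)\le-\zeta$, and $-\log(1-\zeta)\le\zeta+\zeta^2$ for $0\le\zeta\le1/2$. This gives
$$\begin{aligned}
\log\frac{|p|^2|\epsilon q+(1-\epsilon)p|^2}{|q|^2}
&\le-(2-\epsilon)\chi X^2+2(1-\epsilon)\chi Y^2-\epsilon(1-\epsilon)(X-Y)^2+64\chi^2\\
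&\le(1-\epsilon)\big(8\chi|X-Y|-\epsilon(X-Y)^2\big)+64\chi^2\\
&\le80\chi^2/\epsilon.
\end{aligned}$$

Let $\varrho:=1/|zw|\le1-\chi\vartheta/2$, so that $|1-zw|\ge\chi\vartheta/2$. Since $|U(z)|\le|p|^k\le1$, the product of $U(z)$ and (15) has modulus at most $4e^{40k\chi^2/\epsilon}/(\chi\vartheta)$. Cauchy's estimate in $w$ and Parseval's identity in $z$ give
$$\delta_t\le\frac{4\varrho^t}{\chi\vartheta}e^{40k\chi^2/\epsilon},\qquad \sum_{t\ge T}\delta_t\le\frac8{\chi^2\vartheta^2}e^{40k\chi^2/\epsilon-\chi\vartheta T/2}.$$
The last exponent is at most $-\epsilon^5k/640$. This proves (14).

**Claim i).** The gain belongs to $\mathbb K$, so $\|S_K\|_\infty\lesssim\tau^3$. The residual $d_t:=u(t)+\kappa s_1(t)$ is a linear functional of a standard Gaussian vector. Any such functional $d$ satisfies
$$\mathbb E\,d^2\ge2\theta\,d[\zeta]-\theta^2\|\zeta\|^2 \tag{16}$$
for every scalar $\theta$ and deterministic vector $\zeta$, where $d[\zeta]$ is its value at $\zeta$.

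Evaluate the closed loop at $x(0)=x^{(t)}$ with zero probing inputs. On $[L,t]$, the signal $\phi_K$ has Euclidean norm at most $\sqrt L\|K\|\delta_t$. Since $u=S_K\phi_K$ and $s_1=F_t+Uu$, the value of $d_t$ differs from $\kappa m_t$ by at most $2\|S_K\|_\infty\sqrt L\|K\|\delta_t$. Taking $\theta=\kappa/(1+\beta^2)$ in (16) gives
$$\mathbb E\,d_t^2\ge\frac{\kappa^2m_t}{1+\beta^2}-4\kappa\|S_K\|_\infty\sqrt L\|K\|\delta_t.$$

By (7), $\mathcal E(K)\ge r\sum_{t\ge T}\mathbb E\,d_t^2$. The hypothesis and the first bound in (14) now force
$$\|S_K\|_\infty\sqrt L\,\|K\|\sum_{t\ge T}\delta_t\ge\frac{\kappa\eta}{16}.$$
The second bound in (14), with $\kappa\ge\beta/3$ and $k\ge n/4$, proves i).

**Claim ii).** We may assume that the cost is finite, so (7) applies. The forced responses are functions of the earlier inputs. Thus $d_t$ is $\kappa$ times the free part of $s_1(t)$, plus a function of the probing inputs and the noisy measurements of $\mathcal O_tx(0)$. By Gaussianity, $\mathbb E\,d_t^2$ is at least $\kappa^2$ times the mean-square error of the best linear estimate of that free part.

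This error is a linear functional of $x(0)$ and the normalized noise. At $\zeta=(x^{(t)},-\mathcal O_tx^{(t)}/\sigma)$ all measurements vanish, so its value is $m_t$. Applying (16) with $\theta=1/(1+\beta^2)$ gives
$$\mathbb E\,d_t^2\ge\kappa^2\Big(\frac{m_t}{1+\beta^2}-\frac{\delta_t^2}{\sigma^2}\Big).$$
For small enough $c$, (14) gives $\sum_{t\ge T}\delta_t^2\le\eta\sigma^2/4$. Summing over $t\ge T$ proves ii). ∎

## Appendix F. Proof of Lemma 5

**Claim i).** The Gram matrix of $1,\zeta,\dots,\zeta^L$ under $\mathcal N_\lambda$ is $\lambda I+\mathcal O_{L+1}\mathcal O_{L+1}^\top$. Since $\mathcal O_{L+1}$ has rank $n$ and norm at most $1$, its determinant is at most $2^n\lambda^{L+1-n}$.

By Gram–Schmidt, this determinant is the product over $l=0,\dots,L$ of the minima of $\mathcal N_\lambda$ over monic polynomials of degree $l$. One of these minima is therefore at most $2\lambda^{1-n/(L+1)}\le2\lambda^{\gamma_0}$. Multiplying its minimizer by $\zeta^{L-l}$ does not increase $\mathcal N_\lambda$, because $\|A\|\le1$.

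**Claim ii): the plant.** Let $M:=L+\lceil\eta L/4\rceil\le(1+\eta/2)L$ and $\rho:=2^{-1/M}$. Define
$$\zeta_j:=\exp\Big(\frac{2\pi\mathrm i}M\Big(j-\frac{n+1}2\Big)\Big),\qquad j=1,\dots,M.$$
The set $\{\rho\zeta_j\}_{j\le n}$ is closed under conjugation. Choose a real reachable pair $(A,B)$ with these eigenvalues, and normalize its reachability Gramian to $I$. Complete $[A\ \ B]$ to an orthogonal matrix by a row $[C\ \ D]$.

Then $W=I$, and $\|G\|_\infty\le2$ because $G+D$ is all-pass. Moreover, $A^M=\pm I/2$ and $|\det A|=\rho^n\ge1/2$. So the plant lies in $\mathscr C(n,2L)$.

Normalize the eigenvectors $e_j$ by $Ce_j=1$. For $x=\sum_jw_je_j$, summing over periods of length $M$ gives
$$\|x\|^2=\sum_{t\ge0}|CA^tx|^2\le\tfrac43M\|w\|^2.$$
Choose $w_j=\overline{f(\rho\zeta_j)}$. Then $Cf(A)x=\|w\|^2$, and hence
$$\frac1M\sum_{j\le n}|f(\rho\zeta_j)|^2\le\tfrac43\|Cf(A)\|^2. \tag{17}$$

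**Claim ii): a test polynomial.** Let $\mathcal I$ be the arc $|\arg\zeta|\le\pi n/M$. It has measure $n/M$ and contains exactly the nodes with $j\le n$. Let $d:=\lfloor7/\eta\rfloor$.

Selberg's construction [14] gives real trigonometric polynomials $V^-\le1_{\mathcal I}\le V^+$ of degree at most $d$, with $\int V^\pm=n/M\pm1/(d+1)$. A nonnegative trigonometric polynomial of degree $d$ is at most $d+1$ times its mean. Thus $V^+-V^-\le2$, and $V:=3+V^-$ satisfies $1\le V\le3+1_{\mathcal I}$. Since $\log$ is $1$-Lipschitz on $[1,\infty)$,
$$\int\log V\ge\log3+\frac nM\log\frac43-\frac1{d+1}\ge\log3+\Big(\frac nL-\eta\Big)\log\frac43.$$

By the Fejér–Riesz theorem, there is a polynomial $\psi$ of degree at most $d$ with $\psi(0)=1$ and $|\psi|^2=V\exp(-\int\log V)$ on the circle. With $\gamma_1:=\gamma_0+\eta$, this gives
$$|\psi|^2\le(4/3)^{\gamma_1}\ \text{ on }\mathcal I,\qquad |\psi|^2\le(4/3)^{\gamma_1-1}\ \text{ off }\mathcal I.$$

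Choose the integer $s\ge0$ for which $\lambda':=(3/4)^s\in[\lambda,4\lambda/3)$. The range of $\lambda$ gives $sd<\eta L/4$, so $L+sd<M$. The function $\zeta^{-L}f(\rho\zeta)\psi(1/\zeta)^s$ is then a polynomial in $1/\zeta$ of degree less than $M$. Its average over the $M$ nodes equals its constant term, which is $\rho^L\ge1/2$.

The Cauchy–Schwarz inequality, (17), and $M^{-1}\sum_{j\le M}|f(\rho\zeta_j)|^2\le\|f\|_2^2$ now give
$$\tfrac14\le(\lambda')^{-\gamma_1}\Big(\tfrac43\|Cf(A)\|^2+\lambda'\|f\|_2^2\Big)\le\tfrac43\lambda^{-\gamma_1}\mathcal N_\lambda(f).\qquad∎$$

## Appendix G. Proof of Theorem 3

Relate $K^y$ to a monic polynomial $f$ by $\kappa f(\zeta)=\kappa\zeta^L-\sum_jK_j^y\zeta^{L-j}$. Let $h_j$ be the coefficients of $H_{K-K^\star}=H_K-\kappa G$. As in (8),
$$\|K-K^\star\|_\Phi^2=\sum_{j\le L}h_j^2+\kappa^2\|Cf(A)\|^2. \tag{18}$$

**Claim i).** Let $\mathbb B:=\{K\mid\|K-K^\star\|_\Phi^2\le c_1\tau^{-3}\}$, which is a convex set. For small $c_1$, Lemma 4 and (9) give $|1-H_K|\ge1/2$ on the closed disc for all $K\in\mathbb B$. Thus $\|S_K\|_\infty\le2$ there. Since $u_K-u^\star=S_K\big((K-K^\star)v_{K^\star}\big)$, (10) gives
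$$\mathcal E(K)\lesssim\tau^2\|K-K^\star\|_\Phi^2,\qquad K\in\mathbb B.$$
In particular, $\tau\mathcal E(K)\lesssim c_1$ on $\mathbb B$. The sample at $t=L$ shows that $\|\dot u\|_Q\ge\|\Delta\|_\Phi$ in (11). Hence $J$ is convex on $\mathbb B$ for small enough $c_1$.

By (1) and (3), all iterates lie in $\mathbb B$. For $\bar K\in\mathbb B$, convexity and (1) give
$$J(K_{j+1})\le J(\bar K)+\frac{\|K_j-\bar K\|^2-\|K_{j+1}-\bar K\|^2}{2\alpha}.$$
Summing over $j<i$ and using monotonicity of the cost yields
$$\mathcal E(K_i)\lesssim\tau^2\|\bar K-K^\star\|_\Phi^2+\frac{\|K_0-\bar K\|^2}{\alpha i}. \tag{19}$$
This also holds for $\bar K\notin\mathbb B$, because then $\mathcal E(K_i)\le c_1\tau^{-3}<\|\bar K-K^\star\|_\Phi^2$.

Take $f$ from Lemma 5 i) with $\lambda=1/i$, and let $\bar K^y$ correspond to it. Let $\bar K^u_j$ be the $j$-th coefficient of $(\kappa-\sum_l\bar K_l^yz^l)G$. The first sum in (18) then vanishes, and $\|\bar K\|^2\le5\kappa^2\|f\|_2^2$. Substituting in (19) and using $|\kappa|\le Q$ proves the bound. The statement about $K_0=0$ follows from $\mathcal E(0)\le Q^2n$.

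**Claim ii).** Lemma 4 gives $Q/8\le|\kappa|\le Q$. Put
$$\gamma:=\gamma_0+2\eta\le1,\qquad l:=\lfloor\eta^2L/100\rfloor,\qquad \lambda:=2^{-l}.$$
By (3), (18) and Lemma 5 ii), every gain satisfies
$$\mathcal E(K)+\lambda(\kappa^2+\|K\|^2)\ge\tfrac16\kappa^2\lambda^{\gamma-\eta}. \tag{20}$$

Apply (2) between the iterations $2^j-1$ and $2^{j+1}-1$, and sum over $j<l$. This gives
$$\|K_{2^l-1}-K_0\|\le l\sqrt{2\Lambda}\;\lambda^{(\gamma-1)/2}.$$
Insert $K=K_{2^l-1}$ in (20) and divide by $\lambda^\gamma$. We obtain
$$(1+4l^2)\Lambda+\kappa^2+2\|K_0\|^2\ge\tfrac16\kappa^22^{l\eta}\ge\tfrac1{12}\kappa^22^{\eta^3L/100},$$
which proves the claim. ∎
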